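\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Near-Optimal Coordination Mechanisms via Lotteries\\ in General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coordination mechanisms for non-atomic selfish routing with polynomial latencies of degree at most $d$ and non-negative coefficients. Such mechanisms may only delay users, and every delay counts toward the social cost. Recent work obtains the optimal cost from an accurate prediction of the demand. We show that a lottery can replace the prediction. Each user draws one of $K$ classes, and each edge observes the classes and destinations of its own users. We give a local metering rule, which knows neither the demand nor the network, under which \emph{every} equilibrium of \emph{every} multi-commodity network has optimal edge loads and costs at most $(d+1)^{1/K}+\varepsilon$ times the optimum, queueing included. Thus $O(\log(d+1)/\varepsilon)$ classes bring the price of anarchy down to $1+\varepsilon$. For any given network and compact range of positive demands, continuous latency functions achieve the same cost guarantee. For continuous mechanisms we prove asymptotically matching lower bounds on two links: the best ratio is $(1+o(1))(Kd/\ln d)^{1/K}$ for fixed $K\ge2$ as $d\to\infty$, and $(d+1)^{1/K}-O(K^{-2}\log K)$ for fixed $d$ as $K\to\infty$. Finally, if discontinuities are allowed and edges also observe origins, one bit that users choose for themselves gives ratio $1+\varepsilon$ at every user equilibrium.
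\end{abstract}

\section{Introduction}

Users who choose their own routes in a congested network ignore the delay that they cause to others. The resulting loss is measured by the Price of Anarchy (PoA) \cite{KP99}, which is $4/3$ for affine latencies and $\Theta(d/\ln d)$ for polynomials of degree $d$ \cite{RT02,Rou03}. Coordination mechanisms (CMs) \cite{CKN09} try to reduce this loss without money. Every edge follows a local policy, fixed before the demand is known, which may delay its users and assign priorities to them. The difficulty is that a delay, unlike a toll, cannot be refunded. The mechanism pays for its own incentives.

For selfish routing, the study of CMs has concentrated on policies that delay all the users of an edge equally. Christodoulou, Mehlhorn and Pyrga \cite{CMP14} showed that such policies improve on $4/3$ in parallel-link networks, that they need discontinuities to do so, and that they cannot go below $1.191$ even on two links. Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV25} added a prediction of the demand. Their \textsc{MinCharge} mechanism penalizes a link once its load exceeds the load that is optimal for the predicted demand. On affine parallel links it is optimal when the prediction is exact. Otherwise it may lose a factor of $2$, and they show that this loss is unavoidable. For general congestion games the known guarantees are much weaker \cite{CCSV26}.

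This leaves the basic question open: can added delays alone make selfish routing nearly optimal in every network and at every demand? We show that they can, once a policy may distinguish between a few classes of users. Our starting point is that the prediction serves \textsc{MinCharge} mainly to locate one threshold on each link. The traffic itself can locate these thresholds. A lottery selects a small fraction of the users, whom we call \emph{scouts}, and delays them up to the marginal cost of each edge. Scouts then travel only on socially efficient routes. Each edge admits the other users in proportion to the scouts that it sees, and a priority order among those users keeps the time that they spend competing for admission small.

\subsection{Our Results}

We study directed multi-commodity networks in which a lottery splits every commodity into $K$ classes in fixed proportions. An edge observes the class and the destination of its own users, and nobody traverses it faster than its original latency permits. We state the results here for polynomials of degree at most $d$ with non-negative coefficients.

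\begin{itemize}
\item In Section~\ref{sec:scout} we introduce the \textsc{Scout} mechanism, which adds delays and meters the traffic. Each edge needs to know only its own latency function and constants that depend on $d$, $K$ and $\varepsilon$. Nash flows exist, all of them have optimal edge loads, and their cost, including the time spent in queues, is at most $(d+1)^{1/K}+\varepsilon$ times the optimum (Thm~\ref{thm:main}). Two classes therefore reduce $\Theta(d/\ln d)$ to $O(\sqrt d)$, and $O(\log d)$ classes reduce it to a constant. For affine latencies, four classes give $1.19$ in all networks, and a two-class variant gives $1.264$ (Corollary~\ref{cor:affine}).

\item In Section~\ref{sec:smooth} we show that, for a given network and a compact range of positive demands, the meters can be replaced by \emph{continuous} latency functions (Thm~\ref{thm:continuous}). The cost guarantee then extends to all mixed equilibria of large finite populations (Corollary~\ref{cor:finite}). We determine the best ratio of continuous $K$-class mechanisms asymptotically, both as $d\to\infty$ and as $K\to\infty$ (Thm~\ref{thm:tight}). The lower bounds hold in Pigou's network, so in both regimes general networks are no harder than two links. We also show that if edges observe classes only, then no number of classes gives a ratio better than $\Omega(d/\ln^2d)$, even when the demand is known (Lemma~\ref{lem:blind}).

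\item In Section~\ref{sec:anon} we remove the lottery, at the price of discontinuous latencies and the user equilibria adopted in \cite{CMP14,CCSV25}. Users decide for themselves whether to be scouts, and edges observe this bit and the origin--destination pair. The mechanism is deterministic and anonymous, and every user equilibrium costs at most $1+\varepsilon$ times the optimum (Thm~\ref{thm:anon}).
\end{itemize}

The lower bounds of \cite{CMP14,CCSV25,CCSV26} concern policies that treat all users of an edge alike, and they remain valid for those policies. Our results show how much this restriction costs.

\subsection{Related Work}

{\bf Interventions.} Marginal-cost tolls induce optimal flows \cite{BMW56}, but their benefit can vanish when the payments count as a cost \cite{CDR06}. The original definition of CMs allows both delays and priorities \cite{CKN09}. For non-atomic routing, \cite{CMP14,WYC16} obtain improvements on parallel links with equal delays. Stackelberg routing \cite{Rou04} dictates the routes of some users, whereas all of our users are selfish.

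The work closest to ours in its aim is that of D\'iaz, Giotis, Kirousis, Mourtos and Serna \cite{DGKMS14}, who approach the optimal cost without knowing the demand by serving the traffic of each edge in batches. Their early batches travel faster than the original latency, which is respected only on average. Their equilibrium notion also postulates that a user who changes route joins the last batch of every edge on the new route. We use neither assumption. In particular, under \textsc{Scout} a user who switches to a path suffers exactly the latency of the users of the same class and commodity who are already there. Priorities in routing are also studied in \cite{FOV08}, where users are delayed only by those ahead of them, and in \cite{LSU26}, where priority is sold. Scheduling at intersections as a substitute for tolls is studied in \cite{KSWLS25}.

{\bf Mechanisms with Predictions.} Demand predictions were used for cost sharing in \cite{GKST22} and for CMs in \cite{CCSV25,CCSV26}. The mechanism of \cite{CCSV26} applies to general congestion games. When it is tuned so that one designated equilibrium is optimal at the predicted demand, its non-atomic guarantees at other demands are $(d+1)^2$ for potential minimizers and $(d+1)^{d+1}$ for arbitrary equilibria. The same paper shows that bounded robustness is impossible if all equilibria must be optimal at the predicted demand. Our bounds hold for all equilibria and all demands, but they use classes and the structure of network flows.

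{\bf Lotteries and Queues.} Several of our ingredients have precedents. Daganzo \cite{Dag95} proposed rationing a bottleneck by treating a rotating fraction of its users differently. Learning from a random sample of the participants is a standard idea in auction design \cite{GHW01}, and the use of lotteries to avoid wasteful payments is the theme of \cite{HR08}. In \cite{GPS21}, two distinguished users enforce efficient equilibria of a cost-sharing game. Eliciting information through equilibrium play, as we do in Section~\ref{sec:anon}, is in the spirit of Nash implementation \cite{Mas99}. We model queues as in \cite{NdP03} (see also \cite{CSS04}), and the steepness parameter below is the one that bounds the unfairness of optimal flows in \cite{Rou02}.

\section{Preliminaries}\label{sec:prelims}

{\bf The setting.} A network consists of a finite directed graph $G=(V,E)$, possibly with parallel edges, a latency function $\ell_e$ for each edge, and a finite set $I$ of commodities. Commodity $i$ routes an input rate $r_i>0$ along simple paths from $s_i$ to $t_i\ne s_i$. We assume that such a path exists and that the pairs $(s_i,t_i)$ are distinct. A flow with edge loads $f_e$ has cost $C(f)=\sum_ef_e\ell_e(f_e)$, and $C_{opt}(r)$ is the least cost of a flow with rates $r=(r_i)_{i\in I}$. For edge weights $a_e$ and a path or cycle $P$ we write $a(P)=\sum_{e\in P}a_e$.

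{\bf Latency functions.} Latencies are non-negative, non-decreasing and continuously differentiable on $[0,\infty)$. The marginal cost of $\ell$ is $\ell^*(x)=\ell(x)+x\ell'(x)$. For $\gamma>1$, we call $\ell$ \emph{$\gamma$-steep} if $x\ell(x)$ is convex and $\ell^*\le\gamma\ell$. A \emph{degree-$d$ latency}, for an integer $d\ge1$, is a polynomial of degree at most $d$ with non-negative coefficients. It is $(d+1)$-steep.

{\bf Lotteries.} The designer chooses shares $w_1,\dots,w_K>0$ that sum to $1$. We put $W_j=w_1+\dots+w_j$ and $W_0=0$. Before choosing a path, each user draws class $j$ with probability $w_j$, independently of the user's commodity, and keeps this class for the whole trip. Formally, a flow routes $w_jr_i$ units of class $j$ for each commodity $i$. We denote by $f_e^{t,j}$ the load on $e$ of class-$j$ users with destination $t$, so that $f_e=\sum_{t,j}f_e^{t,j}$.

{\bf Coordination Mechanisms (CMs).} A $K$-class CM gives the class-$j$ users with destination $t$ a modified latency
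$$\hat\ell_e^{t,j}\ \ge\ \ell_e(f_e)$$
on edge $e$, by a rule that refers only to the loads on $e$. The right-hand side is the original latency at the \emph{total} load. The CM is \emph{continuous} if every $\hat\ell_e^{t,j}$ is a continuous real-valued function of the loads on $e$.

We also consider CMs with \emph{meters}. A meter limits the rate at which some of the traffic enters an edge. In a steady state the limit is respected, and the traffic waits for a finite time $q\ge0$, which can be positive only if the limit is reached. The waiting time is determined by the equilibrium, and it is part of the modified latency.

{\bf Nash flows and the engineered PoA.} A flow, together with its waiting times if there are meters, is a \emph{Nash flow} if, for all $i$ and $j$, class $j$ of commodity $i$ uses only shortest $s_i$--$t_i$ paths with respect to $(\hat\ell_e^{t_i,j})_{e\in E}$. This is the usual Wardrop condition. Let $c_{i,j}$ be the length of these paths. The cost of the Nash flow is
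$$\hat C(f)=\sum_{i\in I}r_i\sum_{j=1}^Kw_jc_{i,j}\,.$$
Let $\hat C_N(r)$ be the supremum of this cost over all Nash flows at rates $r$, including all admissible waiting times. As in \cite{CMP14}, we compare it with the optimum of the original network. We write $ePoA(r)\le\rho$ if $\hat C_N(r)\le\rho\,C_{opt}(r)$, and $ePoA\le\rho$ if this holds for all $r$.

{\bf Equilibrium existence.} Every continuous CM has a Nash flow. Indeed, subtract the vector of modified path latencies from the vector of path flows, and project the result onto the polytope of feasible flows. This map has a fixed point by Brouwer's theorem, and its fixed points are the Nash flows. We prove existence separately for our other mechanisms.

{\bf Flow decomposition.} For $\nu>0$, a \emph{$t$-flow of size $\nu$} is a non-negative vector on $E$ whose net outflow is $\nu r_i$ at $s_i$, for each $i$ with $t_i=t$, and zero at every other vertex except $t$. For instance, $f^{t,j}$ is a $t$-flow of size $w_j$. By the standard decomposition theorem, a $t$-flow of size $\nu$ is a non-negative combination of cycles and simple $s_i$--$t$ paths within its support, in which the paths from $s_i$ have total weight $\nu r_i$.

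\section{A Prediction-Free Coordination Mechanism for General Networks}\label{sec:scout}

In this section we define a parametrized family of mechanisms and describe the structure of their Nash flows (Lemma~\ref{lem:structure}). We then bound their cost by an expression that involves only the parameters (Lemma~\ref{lem:cost}). Choosing the parameters gives our main result (Theorem~\ref{thm:main}).

\subsection{\textsc{Scout} Mechanisms}

We call the latency imposed on the scouts a price, although it is paid in time. The main example is the marginal cost. Lower prices give better bounds when there are few classes, so we isolate the two properties that we need.

\begin{definition}[Prices]
Let $0<\alpha\le\beta<1$. A continuous function $p$ is an \emph{$(\alpha,\beta)$-price} for $\ell$ if the surcharge $\tau=p-\ell$ satisfies, for all $x,z\ge0$,
\begin{align}
0\ \le\ \tau(x)\ &\le\ \alpha\,p(x)\,,\label{eq:P1}\\
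z\,\ell(z)\ &\ge\ z\,p(x)-\frac\beta\alpha\,x\,\tau(x)\,.\label{eq:P2}
\end{align}
\end{definition}

If $\ell$ is $\gamma$-steep, then $\ell^*$ is an $(\alpha,\alpha)$-price for $\alpha=1-1/\gamma$. In this case \eqref{eq:P1} says that $\ell\le\ell^*\le\gamma\ell$, and \eqref{eq:P2} says that the convex function $z\ell(z)$ lies above its tangent at $x$.

\begin{definition}[\textsc{Scout} Mechanisms]\label{def:scout}
Fix $K\ge2$, shares $w_1,\dots,w_K$, a number $Q>W_{K-1}/w_K$, and an $(\alpha,\beta)$-price $p_e$ for each $\ell_e$. The users of class $K$ are the \emph{scouts}. For $0\le j<K$, the quota for destination $t$ that remains on edge $e$ after the first $j$ classes is
$$R_e^{t,j}=Q\,f_e^{t,K}-\sum_{k=1}^{j}f_e^{t,k}\,.$$
The modified latencies are
$$\hat\ell_e^{t,j}=\begin{cases}\ell_e(f_e)+q_e^{t,j},& 1\le j<K,\\ p_e(f_e),& j=K,\end{cases}$$
where $q_e^{t,j}$ is the waiting time at a meter that enforces the quota:
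\begin{equation}\label{eq:meter}
R_e^{t,j}\ge0,\qquad q_e^{t,j}\ge0,\qquad q_e^{t,j}\,R_e^{t,j}=0\qquad(1\le j<K).
\end{equation}
\end{definition}

In words, each scout on an edge lets in $Q$ other users with the same destination, and lower-numbered classes go first. A class waits only if, together with the classes before it, it exhausts the quota. The quota $Qf_e^{t,K}$ takes the place of the predicted threshold of \textsc{MinCharge}.

Scouts and quotas alone do not make the cost small. Consider Pigou's network, with latencies $x$ and $1$, at rate $1$ and with marginal-cost prices. The scouts hold the load of the first link at its optimal value $1/2$. If nearly all users belong to class $1$, however, they queue for this link until it is as slow as the other one, and everybody pays $1$. With many small classes, the early classes use the first link without waiting and the late classes take the second link. Only the class on the boundary loses time in the queue. In a general network every class may lose time, but we will see that the losses telescope.

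\subsection{Structure of Nash Flows}

Fix a Nash flow $f$ of a \textsc{Scout} mechanism, and let $\ell_e$, $p_e$ and $\tau_e$ stand for the values of these functions at $f_e$. Let $\lambda_i$ be the distance from $s_i$ to $t_i$ with respect to the prices. We measure the advantage of class $j$ over the scouts by
$$g_{i,j}=\lambda_i-c_{i,j}\quad(1\le j\le K),\qquad\text{and we put}\quad g_{i,0}=\alpha\lambda_i\,.$$
For $0\le j<K$, let $E^{t,j}=\{e:R_e^{t,j}>0\}$. These sets shrink as $j$ grows, and $E^{t,0}$ consists of the edges that carry scouts bound for $t$. Since $f^{t,j}=R^{t,j-1}-R^{t,j}\le R^{t,j-1}$, we have
\begin{equation}\label{eq:support}
f^{t,j}\ \text{ is supported on }\ E^{t,j-1}\qquad(1\le j<K).
\end{equation}
The key observation is that the remaining quotas form a flow. The vector $R^{t,j}$ is non-negative and is a linear combination of $t$-flows, so
\begin{equation}\label{eq:residual}
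R^{t,j}\ \text{ is a $t$-flow of size }\ Qw_K-W_j>0\qquad(0\le j<K).
\end{equation}
Hence the early classes cannot block the later ones, whichever paths they choose.

\begin{lemma}[Structure lemma]\label{lem:structure}
Every Nash flow $f$ of a \textsc{Scout} mechanism has the following properties.
\begin{itemize}
\item[(a)] Every $s_i$--$t_i$ path $P$ in $E^{t_i,0}$ has $p(P)=\lambda_i$, and this includes every path used by commodity $i$. Every cycle $Z$ in $E^{t,0}$ has $\tau(Z)=0$.
\item[(b)] $C_{opt}(r)\ge\sum_ir_i\lambda_i-\frac\beta\alpha\sum_ef_e\tau_e$. If $\alpha=\beta$, then $C(f)=C_{opt}(r)$.
\item[(c)] For $0\le j<K$, every $s_i$--$t_i$ path $P$ in $E^{t_i,j}$ has $\tau(P)\le g_{i,j}$.
\item[(d)] $g_{i,0}\ge g_{i,1}\ge\dots\ge g_{i,K}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\pi(v)$ be the distance from $v$ to $t$ with respect to the prices. Scouts use shortest paths, so every edge $e=(u,v)\in E^{t,0}$ has $p_e=\pi(u)-\pi(v)$. Summing along a path gives $p(P)=\lambda_i$. Summing along a cycle gives $p(Z)=0$, and hence $\tau(Z)=0$ by \eqref{eq:P1}. By \eqref{eq:support}, all the traffic bound for $t$ stays in $E^{t,0}$.

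(b) Every feasible flow $z$ satisfies $\sum_ep_ez_e\ge\sum_ir_i\lambda_i$. Summing \eqref{eq:P2} over the edges, with $x=f_e$ and $z=z_e$, gives the inequality. By (a), $C(f)=\sum_ef_e(p_e-\tau_e)=\sum_ir_i\lambda_i-\sum_ef_e\tau_e$, which equals the lower bound if $\alpha=\beta$.

(c) For $j=0$, (a) and \eqref{eq:P1} give $\tau(P)\le\alpha\lambda_i$. For $j\ge1$, class $j$ would not wait anywhere on $P$, by \eqref{eq:meter}. Therefore $c_{i,j}\le\ell(P)=\lambda_i-\tau(P)$.

(d) Let $1\le j<K$, and let $P$ be a path used by class $j$ of commodity $i$. Then $c_{i,j}\ge\ell(P)=\lambda_i-\tau(P)$. By \eqref{eq:support} and (c), $g_{i,j}\le\tau(P)\le g_{i,j-1}$. Next, $c_{i,K}=\lambda_i$, so $g_{i,K}=0$. Finally, by \eqref{eq:residual} there is an $s_i$--$t_i$ path $P$ in $E^{t_i,K-1}$, and (c) gives $g_{i,K-1}\ge\tau(P)\ge0$.
\end{proof}

\subsection{The Cost of Nash Flows}

By part (c), a class pays no more than the \emph{original} latency of any path that it leaves open. This allows us to charge the cost of each class to the original latency of the next one.

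\begin{lemma}\label{lem:cost}
Let $W_j'=\min\{1,(1+1/Q)W_j\}$. In every network, a \textsc{Scout} mechanism with $(\alpha,\beta)$-prices satisfies
\begin{equation}\label{eq:ratio}
ePoA\ \le\ \max_{1\le j\le K}\ \frac{1-\alpha W_{j-1}}{1-\beta W_j'}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be a Nash flow. We split the traffic bound for $t$ into $K$ parts by the identity
$$\sum_{j=1}^Kf^{t,j}\ =\ \sum_{j=1}^{K-1}\Big(1+\frac1Q\Big)f^{t,j}\ +\ \frac1Q\,R^{t,K-1}\,.$$
By \eqref{eq:support} and \eqref{eq:residual}, the $j$-th term on the right is a $t$-flow supported on $E^{t,j-1}$, for every $j=1,\dots,K$. Its size is $w_j'=(1+1/Q)w_j$ for $j<K$, and $w_K'=w_K-W_{K-1}/Q>0$. These sizes sum to $1$, and their partial sums are the numbers $W_j'$. We decompose each part into paths and cycles. Parts (a) and (c) of Lemma~\ref{lem:structure} then give
\begin{equation}\label{eq:surcharge}
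\sum_ef_e\tau_e\ \le\ \sum_ir_i\sum_{j=1}^Kw_j'\,g_{i,j-1}\,.
\end{equation}

Put $\Delta_{i,k}=(g_{i,k-1}-g_{i,k})/\alpha$ for $1\le k\le K$. By Lemma~\ref{lem:structure}(d) these numbers are non-negative, and
$$\lambda_i=\sum_{k=1}^K\Delta_{i,k}\,,\qquad g_{i,j}=\alpha\sum_{k>j}\Delta_{i,k}\,.$$
Changing the order of summation, we obtain
$$\sum_{j=1}^Kw_jg_{i,j}=\alpha\sum_{k=1}^KW_{k-1}\Delta_{i,k}\qquad\text{and}\qquad\sum_{j=1}^Kw_j'g_{i,j-1}=\alpha\sum_{k=1}^KW_k'\Delta_{i,k}\,.$$
The first identity and $c_{i,j}=\lambda_i-g_{i,j}$ give
$$\hat C(f)\ =\ \sum_i\sum_{k=1}^Kr_i\Delta_{i,k}\,(1-\alpha W_{k-1})\,.$$
The second identity, \eqref{eq:surcharge} and Lemma~\ref{lem:structure}(b) give
$$C_{opt}(r)\ \ge\ \sum_i\sum_{k=1}^Kr_i\Delta_{i,k}\,(1-\beta W_k')\,.$$
Since $1-\beta W_k'>0$, the lemma follows by comparing the two sums term by term.
\end{proof}

\begin{theorem}\label{thm:main}
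Let $\gamma>1$ and $K\ge2$. Consider the \textsc{Scout} mechanism with prices $p_e=\ell_e^*$, shares given by
$$W_j=\frac{1-\gamma^{-j/K}}{1-\gamma^{-1}}\,,$$
and any $Q>\max\{\gamma,\,W_{K-1}/w_K\}$. In every network with $\gamma$-steep latencies and for all input rates, a Nash flow exists, every Nash flow has optimal edge loads, and
$$ePoA\ \le\ \frac{\gamma^{1/K}}{1-\gamma/Q}\,.$$
In particular, for degree-$d$ latencies and any $\varepsilon>0$, there is a $Q$ that depends only on $d$, $K$ and $\varepsilon$ and gives $ePoA\le(d+1)^{1/K}+\varepsilon$.
\end{theorem}

\begin{proof}
Existence is proved in Lemma~\ref{lem:limit} below. We have $\alpha=\beta=1-1/\gamma$, so the edge loads are optimal by Lemma~\ref{lem:structure}(b). The shares satisfy $1-\alpha W_j=\gamma^{-j/K}$. Since $W_j'\le W_j+1/Q$,
$$1-\beta W_j'\ \ge\ \gamma^{-j/K}-\frac1Q\ \ge\ \gamma^{-j/K}\Big(1-\frac\gamma Q\Big)\,.$$
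Substituting these expressions into \eqref{eq:ratio} proves the bound.
\end{proof}

With few classes, it is better to accept slightly inefficient loads in exchange for a lower surcharge. A similar interpolation between latencies and marginal costs is used in \cite{CCSV26} to trade consistency for robustness. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:prices}
Let $\ell(x)=\sum_{k=0}^da_kx^k$ be a degree-$d$ latency and let $1<\theta\le d+1$. Then $p(x)=\sum_{k=0}^d\min\{k+1,\theta\}\,a_kx^k$ is an $(\alpha,\beta)$-price for $\ell$, with
$$\alpha=1-\frac1\theta\qquad\text{and}\qquad\beta=\frac d{d+1}\Big(\frac\theta{d+1}\Big)^{1/d}\,.$$
\end{lemma}

\begin{corollary}\label{cor:affine}
There is a \textsc{Scout} mechanism with two classes that has $ePoA\le1.264$ in all networks with affine latencies, and one with four classes that has $ePoA\le1.19$.
\end{corollary}

\begin{proof}
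For two classes take $\theta=5/4$ and $w_1=2/3$, so that $\alpha=1/5$ and $\beta=5/16$. As $Q\to\infty$, the bound \eqref{eq:ratio} tends to $\max\{24/19,\,208/165\}<1.264$. For four classes use Theorem~\ref{thm:main} and $2^{1/4}<1.19$.
\end{proof}

\section{Continuous Mechanisms and Lower Bounds}\label{sec:smooth}

With a single class, continuous modifications do not improve the PoA \cite{CMP14}. The mechanisms of \cite{CCSV25} accordingly rely on jumps, which makes them sensitive to small changes in the demand. In this section we show that lotteries remove the need for jumps (Theorem~\ref{thm:continuous}). We then prove that our guarantees are asymptotically optimal among continuous mechanisms (Theorem~\ref{thm:tight}), and that they cannot be achieved by observing classes alone (Lemma~\ref{lem:blind}).

\subsection{\textsc{SoftScout} Mechanisms}

\begin{definition}[\textsc{SoftScout} Mechanisms]
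Given a \textsc{Scout} mechanism and a stiffness $M>0$, the corresponding \textsc{SoftScout} mechanism replaces the conditions \eqref{eq:meter} by
$$q_e^{t,j}=M\cdot\max\{0,-R_e^{t,j}\}\qquad(1\le j<K).$$
\end{definition}

This is a continuous CM. Quotas may now be exceeded, at a delay proportional to the excess.

\begin{lemma}\label{lem:limit}
Fix a network and a \textsc{Scout} mechanism. Let $M_n\to\infty$ and $r(n)\to r\in(0,\infty)^I$, and let $f(n)$ be a Nash flow of \textsc{SoftScout} with stiffness $M_n$ at rates $r(n)$. Then a subsequence of $f(n)$ converges to a Nash flow $f$ of \textsc{Scout} at rates $r$, and the costs converge to $\hat C(f)$. In particular, \textsc{Scout} has a Nash flow at all rates.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the path flows converge to a flow $f$, and each $q_e^{t,j}(n)$ converges to some $q_e^{t,j}\in[0,\infty]$. Quantities without the argument $n$ refer to $f$. Fix a destination $t$. We show by induction on $j=1,\dots,K-1$ that the costs $c_{i,j}(n)$ with $t_i=t$ are bounded and that $R^{t,j}\ge0$. Note that $R^{t,0}\ge0$.

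Suppose that $R^{t,j-1}\ge0$. Then $R^{t,j-1}$ is a $t$-flow of size $\nu=Qw_K-W_{j-1}>w_j$. Let $S_n=\sum_{i:t_i=t}r_ic_{i,j}(n)$. Under $f(n)$, every $s_i$--$t$ path has length at least $c_{i,j}(n)$ for class $j$. Decomposing $R^{t,j-1}$ therefore gives
$$\nu S_n\ \le\ \sum_eR_e^{t,j-1}\Big(\ell_e(f_e(n))+q_e^{t,j}(n)\Big)\ =\ O(1)+\sum_eR_e^{t,j-1}q_e^{t,j}(n)\,.$$
Choose $\kappa>1$ with $\kappa^2w_j<\nu$. For large $n$ we have $r_i(n)\le\kappa r_i$ for all $i$, and $R_e^{t,j-1}\le\kappa R_e^{t,j-1}(n)$ on every edge with $R_e^{t,j-1}>0$. Moreover, $q_e^{t,j}(n)>0$ implies $R_e^{t,j-1}(n)<f_e^{t,j}(n)$. Hence
$$\sum_eR_e^{t,j-1}q_e^{t,j}(n)\ \le\ \kappa\sum_ef_e^{t,j}(n)\,q_e^{t,j}(n)\ \le\ \kappa w_j\sum_{i:t_i=t}r_i(n)\,c_{i,j}(n)\ \le\ \kappa^2w_jS_n\,.$$
Thus $(\nu-\kappa^2w_j)S_n=O(1)$, and the costs are bounded. If some edge had $R_e^{t,j}<0$, then $f_e^{t,j}>R_e^{t,j-1}\ge0$ and $q_e^{t,j}(n)\to\infty$. Class $j$ would use this edge for all large $n$, contradicting the bound on its costs. This completes the induction.

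The costs of the scouts are also bounded, so we may assume that every $c_{i,j}(n)$ converges to a finite limit $c_{i,j}$. A path that class $j$ of commodity $i$ uses in $f$ is used in $f(n)$ for large $n$, so its limiting length is $c_{i,j}$. Every other $s_i$--$t_i$ path has limiting length at least $c_{i,j}$. Both statements remain true when each infinite $q_e^{t,j}$ is replaced by a finite number larger than all the $c_{i,j}$. Finally, if $q_e^{t,j}>0$, then $R_e^{t,j}(n)<0$ for large $n$, and so $R_e^{t,j}=0$. Hence \eqref{eq:meter} holds, and $f$ is a Nash flow of cost $\sum_{i,j}r_iw_jc_{i,j}$, which is the limit of the costs.

The last assertion follows by taking $r(n)=r$, since continuous CMs have Nash flows.
\end{proof}

A \emph{demand range} of a network is a compact set $D\subset(0,\infty)^I$ on which $C_{opt}$ is positive. It may be arbitrarily wide.

\begin{theorem}\label{thm:continuous}
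Fix a network, a demand range $D$, and $\varepsilon>0$. If a \textsc{Scout} mechanism has $ePoA\le\rho$, then for all sufficiently large $M$ the corresponding \textsc{SoftScout} mechanism has $ePoA(r)\le\rho+\varepsilon$ for every $r\in D$.
\end{theorem}

\begin{proof}
Otherwise there are $M_n\to\infty$, rates $r(n)\in D$, and Nash flows of cost greater than $(\rho+\varepsilon)C_{opt}(r(n))$. By compactness we may assume that $r(n)\to r\in D$. Since $C_{opt}$ is continuous, Lemma~\ref{lem:limit} yields a Nash flow of \textsc{Scout} with cost at least $(\rho+\varepsilon)C_{opt}(r)>\rho\,C_{opt}(r)$, a contradiction.
\end{proof}

The network and the demand range affect the mechanism only through a lower bound on $M$. Continuity also allows us to pass to finitely many users, by a standard limiting argument (cf.\ \cite{CSSS23}).

\begin{corollary}\label{cor:finite}
Fix a sufficiently large $M$ and rates $r\in D$ as in Theorem~\ref{thm:continuous}. Divide each commodity $i$ among $n$ players, each of whom routes $r_i/n$ units on one path. Suppose that in each commodity the fraction of players in class $j$ tends to $w_j$ as $n\to\infty$, as it does almost surely under independent draws. Then every mixed Nash equilibrium under \textsc{SoftScout} has expected cost at most $(\rho+\varepsilon+o(1))\,C_{opt}(r)$.
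\end{corollary}

\begin{proof}
Take any sequence of mixed equilibria with $n\to\infty$, and pass to a subsequence along which the expected path flows converge to a flow $f$. Each path flow has variance $O(1/n)$, so the random flows converge to $f$ in probability. The modified latencies are bounded and uniformly continuous on the set of possible loads, and one player changes the loads by $O(1/n)$. Hence the expected latency of a path, for a player who chooses it, tends to its latency under $f$ for that player's class and destination, uniformly over the players.

If class $j$ of commodity $i$ uses a path $P$ in $f$, then for all large $n$ one of its players chooses $P$ with positive probability, so $P$ is a best response. It follows that $f$ is a Nash flow. The expected costs tend to $\hat C(f)\le(\rho+\varepsilon)C_{opt}(r)$.
\end{proof}

\subsection{Two Links}

Let $\rho_K(d)$ be the infimum of the numbers $\rho$ with the following property: for every network with degree-$d$ latencies and every demand range $D$, some continuous $K$-class CM has $ePoA(r)\le\rho$ for all $r\in D$. The CM, including its shares, may be tailored to the network and to $D$.

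\begin{theorem}\label{thm:tight}
For all $K\ge2$ and $d\ge1$,
$$\Big(\frac{d+1}{3+2\ln(d+1)}\Big)^{1/K}\ \le\ \rho_K(d)\ \le\ (d+1)^{1/K}\,.$$
Moreover,
\begin{itemize}
\item for fixed $K\ge2$ and $d\to\infty$, $\ \rho_K(d)=(1+o(1))\,\big(Kd/\ln d\big)^{1/K}$;
\item for fixed $d$ and $K\to\infty$, $\ \rho_K(d)=(d+1)^{1/K}-O(K^{-2}\ln K)$.
\end{itemize}
The upper bounds are given by \textsc{SoftScout} mechanisms, and the lower bounds hold on two parallel links.
\end{theorem}

The lower bounds rest on the next lemma. As the demand grows, each class must at some point give up the fast link. By continuity, there is a rate at which a whole class is still on that link but has already lost the benefit. We put $x^*=(d+1)^{-1/d}$ and
$$b=\max_{x\ge0}\,(x-x^{d+1})=\frac d{d+1}\,x^*\,.$$

\begin{lemma}[Lower bound]\label{lem:lower}
Consider two parallel links with $\ell_1(x)=x^d$ and $\ell_2(x)=1$. Let $\rho>1$ and $r_0=\big(\frac{\rho-1}{\rho d}\big)^{1/d}$. Suppose that a continuous $K$-class CM has $ePoA(r)\le\rho$ for all $r\in[r_0,K]$, and number its classes so that $w_1\ge\dots\ge w_K$. Then for every $j\in\{1,\dots,K\}$ there is an $x\in(0,1]$ such that
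\begin{equation}\label{eq:lower}
1-(1-x^d)\,W_{j-1}\ \le\ \rho\,\Big(1-\frac bx\,W_j\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1:} $w_j\le(\rho-1)/d$. Take $x=x^*$, so that $1-x^d=b/x=\frac d{d+1}$. Then \eqref{eq:lower} is equivalent to $\frac d{d+1}w_j\le(\rho-1)(1-\frac d{d+1}W_j)$. This holds because the last factor is at least $\frac1{d+1}$.

\textbf{Case 2:} $w_j>(\rho-1)/d=\rho r_0^d$. We describe a flow by its rate $r\in[r_0,K]$ and the fractions $z_k\in[0,1]$ of the classes that use link $1$. Let $\hat\ell_1^k$ and $\hat\ell_2^k$ be the modified latencies of class $k$, and define the continuous function
$$\mu(r,z)=\max_{k\le j}\,\min\{\hat\ell_1^k,\hat\ell_2^k\}\,.$$
Since $\hat\ell_2^k\ge1$, a Nash flow with $\mu<1$ has $z_k=1$ for all $k\le j$.

At a Nash flow of rate $r_0$ we have $w_jr_0\,\mu\le\rho\,C_{opt}(r_0)\le\rho r_0^{d+1}$, so $\mu\le\mu_0:=\rho r_0^d/w_j<1$. At a Nash flow of rate $K$ we have $\mu\ge1$. Otherwise class $1$ would put $w_1K\ge1$ units on link $1$ and would pay at least $1$ there.

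Fix $h\in(\mu_0,1)$ and consider the continuous map
$$z_k\mapsto\Pi_{[0,1]}\big(z_k+\hat\ell_2^k-\hat\ell_1^k\big)\quad(1\le k\le K),\qquad r\mapsto\Pi_{[r_0,K]}\big(r+h-\mu\big)\,,$$
where $\Pi$ denotes projection. It has a fixed point by Brouwer's theorem, and this fixed point is a Nash flow. If $\mu<h$ there, then $r=K$, and if $\mu>h$, then $r=r_0$. Both alternatives contradict the previous paragraph. Hence $\mu=h<1$, and so $z_k=1$ for all $k\le j$. Letting $h\uparrow1$ and using compactness, we obtain a Nash flow with $\mu=1$ in which the classes $1,\dots,j$ are entirely on link $1$.

In this flow, let $v\ge W_j$ be the fraction of the traffic on link $1$. Some class of share at least $w_j$ pays exactly $1$ on link $1$, so $(vr)^d\le1$. The users of link $2$ pay at least $1$. Therefore
\begin{equation}\label{eq:critical}
1-\big(1-(vr)^d\big)(v-w_j)\ \le\ \rho\,\frac{C_{opt}(r)}r\,,\qquad\text{where}\quad\frac{C_{opt}(r)}r=\begin{cases}r^d,&r\le x^*,\\ 1-b/r,&r\ge x^*.\end{cases}
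\end{equation}
For fixed $v$, the left-hand side divided by $r^d$ is decreasing in $r$. So if $r<x^*$, then \eqref{eq:critical} remains true with $x^*$ in place of $r$. Setting $x=v\max\{r,x^*\}\in(0,1]$, we get in either case
$$1-(1-x^d)(v-w_j)\ \le\ \rho\,\Big(1-\frac bx\,v\Big)\,.$$
Now keep $x$ fixed and lower $v$ to $W_j$. The right-hand side grows at least as much as the left-hand side, because $b/x\ge1-x^d$. This gives \eqref{eq:lower}.
\end{proof}

The proof uses only that the shares are fixed and that the modified latencies are continuous in $(r,z)$. It therefore applies even if the links are told the exact demand, provided that their latencies depend on it continuously.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
{\bf Upper bounds.} Theorems~\ref{thm:main} and~\ref{thm:continuous} give $\rho_K(d)\le(d+1)^{1/K}$.

For fixed $K$ and large $d$, put $\sigma=(Kd/\ln d)^{1/K}$. Use the prices of Lemma~\ref{lem:prices} with $\theta=(d+1)/\sigma$, and the shares given by $W_j=1-\sigma^{-j}$ for $j<K$. Since $\sigma^K=o(d)$, for every $j\le K$ we have
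$$1-\alpha W_{j-1}\ \le\ (1-W_{j-1})+(1-\alpha)\ =\ \sigma^{1-j}+\frac\sigma{d+1}\ =\ (1+o(1))\,\sigma^{1-j}\,.$$
For $j<K$ we have $1-\beta W_j\ge\sigma^{-j}$, and for $j=K$,
$$1-\beta\ =\ 1-\frac d{d+1}\,\sigma^{-1/d}\ =\ (1+o(1))\,\frac{\ln\sigma}d\ =\ (1+o(1))\,\sigma^{-K}\,.$$
Letting $Q\to\infty$ in \eqref{eq:ratio} and applying Theorem~\ref{thm:continuous}, we conclude that $\rho_K(d)\le(1+o(1))\,\sigma$.

{\bf Lower bounds.} It suffices to prove them for every $\rho>\rho_K(d)$. We may assume that $\rho^K\le d+1$, since otherwise they all hold. Apply Lemma~\ref{lem:lower}, and put $A_j=d+1-dW_j$, so that $A_0=d+1$ and $A_K=1$. Given $j$ and the corresponding $x$, let $u=(d+1)x^d\in(0,d+1]$. Then $(d+1)b/x=d\,u^{-1/d}\ge d-\ln u$. Multiplying \eqref{eq:lower} by $d+1$ gives
$$A_{j-1}\ \le\ \rho A_j+\rho W_j\ln u-(u-1)W_{j-1}\,.$$
For $j\ge2$, the right-hand side is largest at $u=u_j:=\rho W_j/W_{j-1}>1$. Hence $A_{j-1}\le\rho A_j+B_j$ for all $j$, where
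$$B_1=\rho w_1\ln(d+1)\qquad\text{and}\qquad B_j=W_{j-1}(u_j\ln u_j-u_j+1)\ge0\quad(j\ge2).$$
Combining these $K$ inequalities, we get
\begin{equation}\label{eq:chain}
d+1\ \le\ \rho^K+\sum_{j=1}^K\rho^{j-1}B_j\,.
\end{equation}
The shares are non-increasing, so $W_j/W_{j-1}\le j/(j-1)\le2$ for $j\ge2$. Therefore
$$B_j\ \le\ \rho W_j\Big(\ln\rho+\frac{w_j}{W_{j-1}}\Big)\ \le\ \rho\,(\ln\rho+2w_j)\qquad(j\ge2).$$
As $K\ln\rho\le\ln(d+1)$, it follows that $\sum_jB_j\le\rho\,(2\ln(d+1)+2)$. Now \eqref{eq:chain} gives $d+1\le\rho^K(3+2\ln(d+1))$, which is the first lower bound.

Next, let $K$ be fixed and $d\to\infty$. By the first bound, $\rho\to\infty$. Also, $B_1\le\sqrt{d+1}\,\ln(d+1)=o(d)$. So \eqref{eq:chain} yields
$$(1-o(1))\,d\ \le\ \rho^K+(\ln\rho+2)\sum_{j=2}^K\rho^j\ =\ (1+o(1))\,\rho^K\ln\rho\ \le\ (1+o(1))\,\rho^K\,\frac{\ln d}K\,,$$
which is the second lower bound.

Finally, let $d$ be fixed and $K\to\infty$, so that $\rho-1=O(1/K)$. For $j=1$, \eqref{eq:lower} implies $1\le\rho(1-bw_1)$, and hence $w_1=O(1/K)$. Thus $B_1=O(1/K)$. For $j\ge2$ we have $W_{j-1}\le jw_1=O(j/K)$ and $u_j-1\le\rho j/(j-1)-1=O(1/j)$. Since $u\ln u-u+1\le(u-1)^2/2$ for $u\ge1$, we get $B_j=O(1/(jK))$. By \eqref{eq:chain}, $d+1\le\rho^K\big(1+O(K^{-1}\ln K)\big)$. Taking $K$-th roots gives the third lower bound.
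\end{proof}

\subsection{Many Destinations}

When all users share a destination, as they do on parallel links, \textsc{Scout} observes nothing about them except their classes. With several destinations this information is not enough. An edge must be able to deter users who have a good alternative without delaying those who have none.

\begin{lemma}\label{lem:blind}
For every $d\ge1$ there are a three-vertex network with degree-$d$ latencies and input rates with the following property. For any number of classes, every Nash flow in which the modified latency of each edge depends only on the class of the user costs at least $\frac{d+1}{(1+\ln(d+1))^2}$ times the optimum. For $d=1$ the factor can be taken to be $7/6$.
\end{lemma}

\begin{proof}
The edges $(v_1,v_2)$ and $(v_2,v_3)$ have latency $x^d$, and the edge $(v_1,v_3)$ has latency $2$. For $\delta\in(0,1)$, we send $1-\delta$ units from $v_1$ to $v_2$, $1-\delta$ units from $v_2$ to $v_3$, and $\delta$ units from $v_1$ to $v_3$. Routing everybody directly shows that $C_{opt}\le2\big((1-\delta)^{d+1}+\delta\big)$.

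In a Nash flow, let $y$ be the fraction of the third commodity on the direct edge. The other two edges then have load $x=1-\delta y$. Let $L_j\ge2x^d$ be the sum of their modified latencies for class $j$. The total cost of class $j$ is at least $w_j\min\{L_j,2\}$. A class with $L_j<2$ avoids the direct edge, so such classes have total share at most $1-y$. Hence
$$\hat C(f)\ \ge\ 2\big((1-y)x^d+y\big)\,.$$
For $d=1$ and $\delta=1/2$, this is $2-y+y^2\ge7/4$, while $C_{opt}\le3/2$. In general take $\delta=\ln(d+1)/(d+1)$. Then $x^d\ge1-y\ln(d+1)$, and so
$$\hat C(f)\ \ge\ 2\max\{y,x^d\}\ \ge\ \frac2{1+\ln(d+1)}\,,\qquad\text{while}\qquad C_{opt}\ \le\ 2\,\frac{1+\ln(d+1)}{d+1}\,.$$
\end{proof}

\section{An Anonymous Mechanism}\label{sec:anon}

In this section we allow jumps, and show that users can then be left to choose their own class. A strategy is now a simple path together with a label, \emph{scout} or \emph{ordinary}, which is kept for the whole trip. All users of a commodity have the same strategies, and the same cost for each of them.

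Following \cite{CMP14,CCSV25}, we use the user equilibria of \cite{BS94}. Let $\hat\ell_S(f)$ be the total modified latency of strategy $S$. A flow $f$ is a \emph{user equilibrium} if, for every strategy $S$ in use and every other strategy $S'$ of the same commodity,
$$\hat\ell_S(f)\ \le\ \liminf_{\epsilon\downarrow0}\,\hat\ell_{S'}\big(f+\epsilon\boldsymbol1_{S'}-\epsilon\boldsymbol1_S\big)\,.$$

\begin{definition}[\textsc{Volunteer} Mechanism]
Fix $Q>0$, and let $y_e^i$ and $z_e^i$ be the loads on $e$ of the scouts and the ordinary users of commodity $i$. A scout has latency $\ell_e^*(f_e)$ on $e$. An ordinary user of commodity $i$ has latency $\ell_e(f_e)$ if $z_e^i\le Qy_e^i$, and infinite latency otherwise.
\end{definition}

\begin{theorem}\label{thm:anon}
In every network with $\gamma$-steep latencies and for all input rates, the \textsc{Volunteer} mechanism has a user equilibrium. Every user equilibrium has optimal edge loads, and its total modified latency is at most
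$$\Big(1+\frac{\gamma-1}{Q+1}\Big)\,C_{opt}(r)\,.$$
\end{theorem}

\begin{proof}
For a flow $f$, put $\tau_e=\ell_e^*(f_e)-\ell_e(f_e)$, and let $\lambda_i$ be the distance from $s_i$ to $t_i$ with respect to the marginal costs.

{\bf Existence.} Take an optimal flow. By the first-order conditions, it uses only paths of marginal cost $\lambda_i$. Split the traffic on each path into scouts and ordinary users in the ratio $1:Q$. Then $z_e^i=Qy_e^i$ on all edges, and every user of commodity $i$ pays at most $\lambda_i$. A deviation to a scout strategy costs at least $\lambda_i$. A deviation to an ordinary strategy on a path $P'$ raises $z_e^i$, and does not raise $y_e^i$, on some edge $e\in P'$. For a scout this holds on every edge of $P'$. For an ordinary user of a path $P\ne P'$ it holds on $P'\setminus P$, which is non-empty because both paths are simple. Such a deviation has infinite cost.

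{\bf Efficiency.} Let $f$ be a user equilibrium. No quota is exceeded, since a user with infinite cost would become a scout. Hence every edge used by commodity $i$ carries scouts of commodity $i$. The latencies of the scouts are continuous, so they use shortest paths with respect to the marginal costs. The proof of parts (a) and (b) of Lemma~\ref{lem:structure} now applies. It shows that every $s_i$--$t_i$ path in the support of $y^i$ has marginal cost $\lambda_i$, that every cycle $Z$ in this support has $\tau(Z)=0$, and that $C(f)=C_{opt}(r)$.

The vector $R^i=Qy^i-z^i$ is non-negative, is conserved at every vertex except $s_i$ and $t_i$, and vanishes on the edges that enter $s_i$. It therefore decomposes into cycles and $s_i$--$t_i$ paths, all in the support of $y^i$. Let $P$ be one of these paths. Every quota of commodity $i$ on $P$ has slack. A scout of commodity $i$ who becomes an ordinary user of $P$ would thus pay $\lambda_i-\tau(P)$ in the limit, instead of $\lambda_i$. Commodity $i$ has scouts and $f$ is an equilibrium, so $\tau(P)=0$.

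It follows that $\sum_e\tau_eR_e^i=0$, that is, $(Q+1)\sum_e\tau_ey_e^i=\sum_e\tau_e(y_e^i+z_e^i)$. The total modified latency is therefore
$$C(f)+\sum_i\sum_e\tau_ey_e^i\ =\ C(f)+\frac1{Q+1}\sum_e\tau_ef_e\ \le\ \Big(1+\frac{\gamma-1}{Q+1}\Big)\,C_{opt}(r)\,,$$
where we used $\tau_e\le(\gamma-1)\ell_e(f_e)$.
\end{proof}

On affine parallel links, \textsc{Volunteer} observes nothing about a user except the label, and its ratio is at most $1+1/(Q+1)$ at every demand. Without the label, some two-link network forces a ratio of at least $1.191$ \cite{CMP14}, and exact optimality at one predicted demand can force a ratio arbitrarily close to $2$ at another \cite{CCSV25}.

\begin{thebibliography}{DGKMS14}

\bibitem[BMW56]{BMW56}
Martin Beckmann, C.~B. McGuire, and Christopher~B. Winsten.
\newblock {\em Studies in the Economics of Transportation}.
\newblock Yale University Press, 1956.

\bibitem[BS94]{BS94}
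David Bernstein and Tony~E. Smith.
\newblock Equilibria for networks with lower semicontinuous costs: With an application to congestion pricing.
\newblock {\em Transp. Sci.}, 28(3):221--235, 1994.

\bibitem[CCSV25]{CCSV25}
George Christodoulou, Vasilis Christoforidis, Alkmini Sgouritsa, and Ioannis Vlachos.
\newblock Improving the price of anarchy via predictions in parallel-link networks.
\newblock arXiv:2507.07915, 2025.

\bibitem[CCSV26]{CCSV26}
George Christodoulou, Vasilis Christoforidis, Alkmini Sgouritsa, and Ioannis Vlachos.
\newblock Learning-augmented coordination mechanisms.
\newblock arXiv:2610.36508, 2026.

\bibitem[CDR06]{CDR06}
Richard Cole, Yevgeniy Dodis, and Tim Roughgarden.
\newblock How much can taxes help selfish routing?
\newblock {\em J. Comput. Syst. Sci.}, 72(3):444--467, 2006.

\bibitem[CKN09]{CKN09}
George Christodoulou, Elias Koutsoupias, and Akash Nanavati.
\newblock Coordination mechanisms.
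\newblock {\em Theor. Comput. Sci.}, 410(36):3327--3336, 2009.

\bibitem[CMP14]{CMP14}
George Christodoulou, Kurt Mehlhorn, and Evangelia Pyrga.
\newblock Improving the price of anarchy for selfish routing via coordination mechanisms.
\newblock {\em Algorithmica}, 69(3):619--640, 2014.

\bibitem[CSS04]{CSS04}
Jos\'e~R. Correa, Andreas~S. Schulz, and Nicol\'as~E. Stier-Moses.
\newblock Selfish routing in capacitated networks.
\newblock {\em Math. Oper. Res.}, 29(4):961--976, 2004.

\bibitem[CSSS23]{CSSS23}
Roberto Cominetti, Marco Scarsini, Marc Schr\"oder, and Nicol\'as~E. Stier-Moses.
\newblock Approximation and convergence of large atomic congestion games.
\newblock {\em Math. Oper. Res.}, 48(2):784--811, 2023.

\bibitem[Dag95]{Dag95}
Carlos~F. Daganzo.
\newblock A Pareto optimum congestion reduction scheme.
\newblock {\em Transp. Res. Part B}, 29(2):139--154, 1995.

\bibitem[DGKMS14]{DGKMS14}
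Josep D\'iaz, Ioannis Giotis, Lefteris Kirousis, Yiannis Mourtos, and Maria~J. Serna.
\newblock Optimizing the social cost of congestion games by imposing variable delays.
\newblock arXiv:1406.5153, 2014.

\bibitem[FOV08]{FOV08}
Babak Farzad, Neil Olver, and Adrian Vetta.
\newblock A priority-based model of routing.
\newblock {\em Chicago J. Theor. Comput. Sci.}, 2008.

\bibitem[GHW01]{GHW01}
Andrew~V. Goldberg, Jason~D. Hartline, and Andrew Wright.
\newblock Competitive auctions and digital goods.
\newblock In {\em SODA}, pages 735--744, 2001.

\bibitem[GKST22]{GKST22}
Vasilis Gkatzelis, Kostas Kollias, Alkmini Sgouritsa, and Xizhi Tan.
\newblock Improved price of anarchy via predictions.
\newblock In {\em EC}, pages 529--557, 2022.

\bibitem[GPS21]{GPS21}
Vasilis Gkatzelis, Emmanouil Pountourakis, and Alkmini Sgouritsa.
\newblock Resource-aware cost-sharing mechanisms with priors.
\newblock In {\em EC}, pages 541--559, 2021.

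\bibitem[HR08]{HR08}
Jason~D. Hartline and Tim Roughgarden.
\newblock Optimal mechanism design and money burning.
\newblock In {\em STOC}, pages 75--84, 2008.

\bibitem[KP99]{KP99}
Elias Koutsoupias and Christos~H. Papadimitriou.
\newblock Worst-case equilibria.
\newblock In {\em STACS}, pages 404--413, 1999.

\bibitem[KSWLS25]{KSWLS25}
Arda Kosay, Yusuf Saltan, Jyun-Jhe Wang, Chung-Wei Lin, and Muhammed~O. Sayin.
\newblock Controlling traffic without tolls: A non-monetary framework for autonomous intersections.
\newblock arXiv:2511.01421, 2025.

\bibitem[LSU26]{LSU26}
Yang Li, Alexander Skopalik, and Marc Uetz.
\newblock Selfish routing games with priority lanes.
\newblock arXiv:2602.06598, 2026.

\bibitem[Mas99]{Mas99}
Eric Maskin.
\newblock Nash equilibrium and welfare optimality.
\newblock {\em Rev. Econ. Stud.}, 66(1):23--38, 1999.

\bibitem[NdP03]{NdP03}
Yurii Nesterov and Andr\'e de~Palma.
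\newblock Stationary dynamic solutions in congested transportation networks: Summary and perspectives.
\newblock {\em Netw. Spat. Econ.}, 3:371--395, 2003.

\bibitem[Rou02]{Rou02}
Tim Roughgarden.
\newblock How unfair is optimal routing?
\newblock In {\em SODA}, pages 203--204, 2002.

\bibitem[Rou03]{Rou03}
Tim Roughgarden.
\newblock The price of anarchy is independent of the network topology.
\newblock {\em J. Comput. Syst. Sci.}, 67(2):341--364, 2003.

\bibitem[Rou04]{Rou04}
Tim Roughgarden.
\newblock Stackelberg scheduling strategies.
\newblock {\em SIAM J. Comput.}, 33(2):332--350, 2004.

\bibitem[RT02]{RT02}
Tim Roughgarden and \'Eva Tardos.
\newblock How bad is selfish routing?
\newblock {\em J. ACM}, 49(2):236--259, 2002.

\bibitem[WYC16]{WYC16}
Te-Li Wang, Chih-Kuan Yeh, and Ho-Lin Chen.
\newblock An improved tax scheme for selfish routing.
\newblock In {\em ISAAC}, pages 61:1--61:12, 2016.

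\end{thebibliography}

\appendix
\section{Missing Proof from Section~\ref{sec:scout}}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Differentiation shows that $\beta=\max_{v\ge0}\,(v-v^{d+1}/\theta)$. Taking $v=1$ gives $\beta\ge\alpha>0$, and $\beta<1$ because $\theta\le d+1$. Condition \eqref{eq:P1} follows from $\ell\le p\le\theta\ell$.

Condition \eqref{eq:P2} is preserved by non-negative linear combinations, so it suffices to verify it for $\ell(x)=x^k$ with $0\le k\le d$. If $k+1\le\theta$, then $p=\ell^*$, and \eqref{eq:P2} follows from the convexity of $z^{k+1}$ and $\beta/\alpha\ge1$.

If $k+1>\theta$, then $k\ge1$ and $p(x)=\theta x^k$, and \eqref{eq:P2} reads
$$\theta x^kz-z^{k+1}\ \le\ \beta\,\theta\,x^{k+1}\,.$$
This is clear for $x=0$. For $x>0$ we substitute $z=vx$, and it becomes $v-v^{k+1}/\theta\le\beta$. The left-hand side is maximized at $v=(\theta/(k+1))^{1/k}<1$. At this point $v^{k+1}\ge v^{d+1}$, so the maximum is at most $v-v^{d+1}/\theta\le\beta$.
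\end{proof}

\end{document}
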